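\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Online Vector Bin Packing with Known and Unknown $T$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online vector bin packing, $T$ items with sizes in $(0,1]^d$ arrive one by one, and each is assigned on arrival to a bin with unit capacity in every coordinate. For $d=1$, the best general regret bounds with and without knowledge of $T$ differ by a power of $\log T$. We show that for $d\ge2$ this knowledge is worth a full dimension. Suppose that the items are drawn from an unknown distribution with bounded density, or form a noisy adversarial list in random order. If $T$ is unknown, the optimal regret is $\Theta(T^{1-1/(d+1)})$ for every $d\ge2$. If $T$ is known, it is $\Theta(T^{1-1/d})$ for every $d\ge3$, and for $d=2$ it lies between $\Omega(\sqrt T)$ and $O(\sqrt T\log^{3/4}T)$. The algorithms run in polynomial time for fixed $d$. Each lower bound holds for one fixed distribution that the algorithm knows. The upper bound for known $T$ follows from a theorem about partially ordered items, which bounds both the regret and the additive integrality gap of the configuration LP by the Gaussian width of the up-sets of the input. That theorem also covers the geometric packing of boxes, and for a total order it gives the $O(\sqrt T)$ rate of \citet{liu2021}.
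\end{abstract}

\section{Introduction}

Bin packing asks for a partition of a list of items into as few bins as possible. In many applications, such as placing virtual machines on servers or loading trucks, an item consumes several resources at once. This leads to \emph{vector bin packing}, where an item is a vector in $(0,1]^d$ and the items of a bin must sum to at most $1$ in every coordinate. In the online problem, each of the $T$ items has to be placed before the next one is seen. The \emph{regret} of an algorithm is the number of bins it uses beyond the offline optimum. We study the average case and ask how small the regret can be, and how much it helps to know $T$. Our input model contains i.i.d.\ items with any bounded density, and also adversarial lists that are perturbed by noise and randomly permuted.

\begin{table}[ht!]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|c|c|c}
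\toprule
 & Regret & $d$ & Input & Horizon\\ \hline
\citet{shor1986} & $\Omega(\sqrt{T\log T})$ & $1$ & Uniform & Unknown\\
\citet{rhee1993} & $O(\sqrt T\log^{3/4}T)$ & $1$ & General i.i.d. & Unknown\\
\citet{liu2021} & $O(\sqrt T)$ & $1$ & Random order & Known\\ \hline
Theorems \ref{thm:smooth}, \ref{thm:lowknown} & $\Omega(\sqrt T)$, $O(\sqrt T\log^{3/4}T)$ & $2$ & Bounded density & Known\\
Theorems \ref{thm:smooth}, \ref{thm:lowknown} & $\Theta(T^{1-1/d})$ & $\ge3$ & Bounded density & Known\\
Theorems \ref{thm:unknown}, \ref{thm:lowunknown} & $\Theta(T^{1-1/(d+1)})$ & $\ge2$ & Bounded density & Unknown\\
\bottomrule
\end{tabular}
\caption{Average-case regret of online vector bin packing}
\label{tab:results}
\end{table}

Table \ref{tab:results} places our results next to the one-dimensional ones. The earlier work falls into three groups.

\textbf{One dimension.} Without knowledge of $T$, \citet{shor1986} proved a lower bound of $\Omega(\sqrt{T\log T})$, and \citet{rhee1993} came within a factor $\log^{1/4}T$ of it for every distribution. Our starting point is the work of \citet{liu2021}, who obtain $O(\sqrt T)$ when $T$ is known, also in random order. They pack the past items optimally and put each new item into the smallest vacant slot of that packing that can hold it. \citet{ayyadevara2022} and \citet{darmasubramanian2026} use related templates to obtain guarantees relative to the optimum. The latter achieve $\OPT+o(\OPT)$ in random order. The analysis of \citet{liu2021} uses the total order of the sizes three times: to define the smallest slot, to describe the overflow as a queue, and to apply the integrality gap bound of \citet{karmarkar1982}. None of these steps is available for $d\ge2$.

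\textbf{Several dimensions, uniform distribution.} \citet{karp1984} analyze offline heuristics for uniform vectors and boxes by reducing them to a matching problem for the coordinatewise order. The rate $T^{1-1/d}$ originates in that matching problem. Its planar case, up-right matching, was settled by \citet{shor1986}, \citet{leighton1989} and \citet{rhee1988}. \citet{chang1993} give an online algorithm with sublinear waste for uniform multidimensional items. These algorithms use the symmetry of the uniform distribution, which reveals in advance what a good bin looks like.

\textbf{Several dimensions, general distribution.} \citet{rhee1991} characterize the limit of $\OPT/T$ for a large class of distributions. \citet{karger2007} give offline approximation schemes for smoothed and random instances. We know of no earlier result that determines the exponent of the online regret for any $d\ge2$, with or without knowledge of $T$.

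\subsection{Our Contribution}

\begin{itemize}
\item \emph{Known $T$.} We give an algorithm with regret $O(T^{1-1/d})$ for $d\ge3$ and $O(\sqrt T\log^{3/4}T)$ for $d=2$ (Theorem \ref{thm:smooth}). We construct a single bounded density on which every algorithm has regret $\Omega(T^{1-1/d})$ at every large horizon (Theorem \ref{thm:lowknown}). The factor $\log^{3/4}T$ between the two bounds for $d=2$ remains open here.
\item \emph{Unknown $T$.} We give an algorithm with regret $O(T^{1-1/(d+1)})$ and a matching lower bound for the uniform distribution (Theorems \ref{thm:unknown} and \ref{thm:lowunknown}). Thus losing the horizon has the same effect on the regret as adding a resource.
\item \emph{Partially ordered items.} For any exchangeable input and a broad class of packing rules, we bound the regret with known $T$ by one order-theoretic quantity (Theorem \ref{thm:general}). The same quantity bounds the additive integrality gap of every instance (Proposition \ref{prop:round}). Both of the upper bounds above also hold for packing boxes into cubes.
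\end{itemize}

\subsection{Other Literature}

Our proofs draw on several ideas from outside bin packing. Keeping the set of vacant slots uniformly random is the \textsc{Fair-Bias} rule of \citet{gupta2019} for online metric matching with a known distribution; see also \citet{chen2023}. We remove the need to know the distribution by turning the items into exactly independent labels. The analysis of the labels is a backward argument of the kind used by \citet{kesselheim2014}. Rounding by repeated halving is standard in discrepancy theory \citep{lovasz1986}. Balancing counts on a binary tree appears in \citet{shor1991} for uniform items in one dimension, and in the online thinning of \citet{dwivedi2019}. The trade-off between inventory and match quality behind the exponent $d/(d+1)$ has a counterpart in the spatial matching model of \citet{kanoria2022}. Adversarial inputs behave very differently, as the optimal competitive ratio then grows almost linearly in $d$ \citep{azar2013}.

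Section \ref{sec:model} sets up the model and analyzes one phase of the algorithm for known $T$. Section \ref{sec:known} proves the upper and lower bounds for known $T$. Section \ref{sec:unknown} treats unknown $T$ and the running times. Section \ref{sec:discussion} lists what is left open.

\section{Model Setup and Algorithm}\label{sec:model}

Items belong to a partially ordered space. The main example is $(0,1]^d$ with the coordinatewise order. A \emph{list} $\A$ is a finite multiset of items, identified with its counting measure, so $k\A$ consists of $k$ copies of $\A$. Certain lists are \emph{feasible}, meaning that they fit into one bin, and $\OPT(\A)$ is the least number of feasible lists that partition $\A$. All orders and functions below are assumed measurable.

\begin{definition}[Packing rule]
The feasible lists form a packing rule with constant $\kappa\ge1$ if the following hold.
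\begin{itemize}
\item[(P1)] Single items are feasible. A list stays feasible when an item is deleted or replaced by a smaller one.
\item[(P2)] Items have weights $w(x)\in(0,1]$ such that every feasible list has total weight at most $1$, and every list satisfies $\OPT(\A)\le\kappa(1+\sum_{x\in\A}w(x))$.
\end{itemize}
\end{definition}

Vector packing is a packing rule with $w(x)=(x_1+\dots+x_d)/d$ and $\kappa=2d$, because two consecutive bins of Next Fit have total weight above $1/d$.

Packing boxes into unit cubes, with or without rotations, is a packing rule with $w$ the volume and $\kappa=7^d$. To verify (P2) by induction on $d$, sort the boxes by decreasing height. Cut the sequence into groups whose bases have total volume in $[1,2)$, except that the last group may have less. Each group fits into at most $3\cdot7^{d-1}$ layers as high as its first box. For every group but the first, this height is at most the volume of the preceding group. Stacking the layers by Next Fit gives the bound.

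Let $X_1,\dots,X_T$ be the arriving items and $\X_t=\{X_1,\dots,X_t\}$. For $I\subseteq[T]$, let $P_I$ be the empirical distribution of $(X_i)_{i\in I}$. If an online algorithm $\pi$ uses $N^\pi(\X_T)$ nonempty bins, its regret is
$$\Reg(\X_T)\coloneqq N^\pi(\X_T)-\OPT(\X_T).$$
Algorithms may be randomized. The sequence is always \emph{exchangeable}: its law is invariant under permutations. This covers i.i.d.\ items and fixed lists in random order. Our explicit rates concern the following case.

\begin{definition}[Smooth input]
Let $M\ge1$. The input is $M$-smooth if it consists of $T$ independent points of $(0,1]^d$, each with its own density bounded by $M$, presented in uniformly random order.
\end{definition}

Our algorithms know neither the densities nor $M$. For $d\ge2$ some regularity is necessary for a sublinear minimax regret, as we note after Theorem \ref{thm:lowknown}. The symbols $C_d$ and $c_d$ denote positive constants that depend only on $d$ and may change from line to line.

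An \emph{up-set} is a set $U$ such that $x\in U$ and $x\le y$ imply $y\in U$. For finitely supported measures $\mu$ and $\nu$, define the \emph{deficiency}
$$D(\mu,\nu)\coloneqq\max_{U\text{ up-set}}\{\mu(U)-\nu(U)\}\ \ge0.$$
It is a convex and positively homogeneous function of $\mu-\nu$. By the max-flow min-cut theorem, it is the least mass of $\mu$ left over when $\mu$ is transported into $\nu$ along pairs $x\le y$. For two lists, the transport can be taken to be a matching. For two probability measures, it extends to an \emph{optimal coupling} $(X,Y)$, for which $\prob(X\not\le Y)=D(\mu,\nu)$.

The configuration LP of a finitely supported measure $\mu$ is
$$\OPT_f(\mu)\coloneqq\min\Big\{\sum_c z_c:\ \sum_c z_c\,c\ge\mu,\ z\ge0\Big\},$$
where $c$ ranges over the finitely many feasible lists of points in the support of $\mu$. It is positively homogeneous, and $\OPT_f(\A)\le\OPT(\A)$. Moreover,
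\begin{equation}\label{eq:lip}
\OPT_f(\mu)\le\OPT_f(\nu)+D(\mu,\nu).
\end{equation}
Indeed, let $\tau$ be an optimal transport of $\mu$ into $\nu$. In each configuration of a solution for $\nu$, replace each item $y$ by $x$ with probability $\tau(x,y)/\nu(y)$, and delete it with the remaining probability. By (P1), the expectation of the result is a fractional packing of the transported mass. Cover the rest by single items.

Algorithm \ref{alg:known} keeps the phases and the offline template of \citet{liu2021} and changes the way slots are chosen. In a packing of $\X_n$, \emph{slot} $i\in[n]$ is the place occupied by $X_i$. Slots are compared with items, and with each other, through their sizes $X_i$.

\begin{algorithm}[ht!]
\caption{Packing with known $T$}\label{alg:known}
\begin{algorithmic}[1]
\State Set $K=\lceil\log_2T\rceil$ and $T_k=\lceil T2^{k-K}\rceil$. Give $X_1$ a bin of its own.
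\For{$k=1,\dots,K$}
\State Set $n=T_{k-1}$. Pack $\X_n$ optimally and reserve an empty copy of this packing.
\State Set $V_1=[n]$, the set of vacant slots.
\For{$s=1,\dots,T_k-n$}
\State\label{line:label} Observe $X_{n+s}$. Compute an optimal coupling of $P_{\{n+1,\dots,n+s\}}$ and $\mathrm{Unif}[n]$. Draw a \emph{label} $J_s\in[n]$ from its conditional law given $X_{n+s}$.
\State Compute an optimal coupling of $\mathrm{Unif}[n]$ and $\mathrm{Unif}(V_s)$. Draw $Z_s\in V_s$ from its conditional law given $J_s$. Set $V_{s+1}=V_s\setminus\{Z_s\}$.
\State If $X_{n+s}\le X_{Z_s}$, put the item into slot $Z_s$. Otherwise it \emph{overflows} into a bin of its own.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Each coupling is selected by a fixed rule that sees only $X_1,\dots,X_n$ and the two distributions being coupled. In particular, the coupling in Line \ref{line:label} does not depend on the order in which the items of the phase arrived. All draws use fresh randomness. The packing is feasible by (P1). In box packing, a slot also fixes the position of the box, so nothing is ever moved.

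\subsection{Gaussian Width and Exchangeable Items}

\begin{definition}[Gaussian width]
For a list $\A=\{x_1,\dots,x_n\}$ and independent standard normal variables $g_i$, let
$$\Gamma(\A)\coloneqq\E\max_{U\text{ up-set}}\sum_{i:\,x_i\in U}g_i .$$
Define $\Rad(\A)$ in the same way with independent fair signs $\varepsilon_i$. For the input sequence, let
$$\gamma_n\coloneqq\E[\Gamma(\X_n)],\qquad W_T\coloneqq\max_{n\le T}\gamma_n\sqrt{T/n}.$$
\end{definition}

By Jensen's inequality, $\Gamma$ and $\Rad$ do not decrease when items are added. An antichain of $a$ items has $\Gamma=a/\sqrt{2\pi}$. Hence every antichain in $\A$ has at most $3\Gamma(\A)$ items, and $1\le3\Gamma(\A)$ for nonempty $\A$. Also $\Gamma(k\A)=\sqrt k\,\Gamma(\A)$. Finally, writing $g_i=\varepsilon_i|g_i|$ and averaging over $|g_i|$ shows that an expected maximum of linear forms in fair signs is at most $\sqrt{\pi/2}$ times its Gaussian analogue.

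\begin{lemma}[Symmetrization]\label{lem:sym}
Let $I,I'\subseteq[T]$ be nonempty and either disjoint or nested, and let $n=\min(|I|,|I'|)$. Then $\E[D(P_I,P_{I'})]\le3\gamma_n/n$.
\end{lemma}

\begin{proof}
Suppose first that the sets are disjoint and of equal size. Pair each $i\in I$ with some $i'\in I'$. Swapping the two items of any pair preserves the law of the sequence, so
$$n\,\E[D(P_I,P_{I'})]=\E\max_U\sum_{i\in I}\varepsilon_i\big(1_U(X_i)-1_U(X_{i'})\big)\le2\,\E[\Rad(\X_n)]\le3\gamma_n.$$
For disjoint sets of different sizes, the empirical distribution of the larger set is the average of those of its $n$-element subsets, and convexity applies.

Now let $I'\subsetneq I$ and $a=|I\setminus I'|$. Then $P_I-P_{I'}=\frac a{a+n}(P_{I\setminus I'}-P_{I'})$. So the expected deficiency, in either direction, is at most $3\gamma_n/n$ if $a\ge n$, and at most $3\gamma_a/(a+n)\le3\gamma_n/n$ if $a<n$.
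\end{proof}

\subsection{Analysis of a Single Phase}

Fix a phase that starts after $n$ items and contains $n'\le n$ items. These items may be dependent, and their law is unknown. Their labels nevertheless have a law that we know exactly.

\begin{lemma}[Independent labels]\label{lem:label}
Given $X_1,\dots,X_n$, the labels $J_1,\dots,J_{n'}$ are independent and uniform on $[n]$. Moreover, $\prob(X_{n+s}\not\le X_{J_s})\le3\gamma_s/s$.
\end{lemma}

\begin{proof}
Write $\mu_s=P_{\{n+1,\dots,n+s\}}$. Condition on $X_1,\dots,X_n$, on $\mu_s$, and on the items after $X_{n+s}$. By exchangeability, $X_{n+s}$ has conditional law $\mu_s$. The conditioning determines $\mu_{s+1},\dots,\mu_{n'}$, so the labels $J_{s+1},\dots,J_{n'}$ are functions of it and of independent randomness. We may therefore condition on these labels too without changing the law of $X_{n+s}$.

The pair $(X_{n+s},J_s)$ then follows the chosen coupling. Thus $J_s$ is uniform given $X_1,\dots,X_n$ and all later labels, which proves the first claim. The probability in the second claim equals $\E[D(\mu_s,P_{[n]})]$, and Lemma \ref{lem:sym} applies.
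\end{proof}

\begin{proposition}\label{prop:phase}
The expected number of overflows in the phase is at most $6\sum_{s=1}^n\gamma_s/s$.
\end{proposition}

\begin{proof}
Condition on $X_1,\dots,X_n$. The slots $Z_1,\dots,Z_{s-1}$ are functions of the earlier labels and of independent randomness. By Lemma \ref{lem:label}, $J_s$ is uniform given these slots, so $Z_s$ is uniform on $V_s$. By induction, $V_s$ is a uniformly random subset of $[n]$ of size $n-s+1$, independent of $X_1,\dots,X_n$. Lemma \ref{lem:sym} gives
$$\prob(X_{J_s}\not\le X_{Z_s})=\E[D(P_{[n]},P_{V_s})]\le\frac{3\gamma_{n-s+1}}{n-s+1}.$$
There is no overflow if $X_{n+s}\le X_{J_s}\le X_{Z_s}$. Add the bound of Lemma \ref{lem:label} and sum over $s$.
\end{proof}

\section{Analysis for Known $T$}\label{sec:known}

It remains to compare the templates with the offline optimum. We do this through the configuration LP, then estimate the Gaussian width of smooth inputs, and finally derive the upper and lower bounds.

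\subsection{The Linear Programming Benchmark}

The following result takes the place of the Karmarkar--Karp bound. It needs no assumption on the list.

\begin{proposition}[Integrality gap]\label{prop:round}
For every packing rule and every nonempty list $\A$,
$$\OPT(\A)\le\OPT_f(\A)+30\,\kappa\,\Gamma(\A).$$
\end{proposition}

\begin{proof}
We first show that a packing of $2\A$ into $N$ bins yields a random packing of $\A$ into at most $N/2+8\kappa\Gamma(\A)$ bins in expectation.

Give each bin $c$ an independent fair sign $\varepsilon_c$ and keep the bins with sign $-1$. Let $\mathcal K$ be the list of their items. For $j\ge0$, a subscript $j$ restricts a list to the items with weight in $(2^{-j-1},2^{-j}]$. Since $\sum_cc_j=2\A_j$, every up-set $U$ satisfies
$$\A_j(U)-\mathcal K_j(U)=\frac12\sum_c\varepsilon_c\,c_j(U).$$
By (P2), $c_j$ has at most $2^{j+1}$ items. Hence, for any two up-sets,
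$$\sum_c\big(c_j(U)-c_j(U')\big)^2\le2^{j+1}\sum_cc_j(U\triangle U')=2^{j+2}\A_j(U\triangle U').$$
Here $\A_j(U\triangle U')$ is the variance of the corresponding increment of the process that defines $\Gamma(\A_j)$. The Sudakov--Fernique inequality states that a centered Gaussian process with smaller increment variances has a smaller expected maximum. Therefore
$$\E[D(\A_j,\mathcal K_j)]\le\frac12\sqrt{\frac\pi2}\;\E\max_U\sum_cg_c\,c_j(U)\le\sqrt{\frac\pi2}\;2^{j/2}\,\Gamma(\A).$$
For each $j$, put as many items of $\A_j$ as possible into the places of larger or equal items of $\mathcal K_j$. The items left over have expected total weight at most $\sqrt{\pi/2}\sum_j2^{-j/2}\Gamma(\A)\le5\Gamma(\A)$. By (P2) they need at most $\kappa(1+5\Gamma(\A))\le8\kappa\Gamma(\A)$ further bins in expectation. This proves the claim.

Now take an optimal LP solution $z$, and choose $b$ so that $2^b$ is at least the number of its nonzero entries. Using $\lceil2^bz_c\rceil$ copies of each configuration and deleting surplus items, we pack $2^b\A$ into at most $2^b(\OPT_f(\A)+1)$ bins. Apply the claim to $2^i\A$ for $i=b-1,\dots,0$. The error made at step $i$ is halved $i$ times afterwards, and $\Gamma(2^i\A)=2^{i/2}\Gamma(\A)$. So the expected final number of bins is at most
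$$\OPT_f(\A)+1+8\kappa\Gamma(\A)\sum_{i\ge0}2^{-i/2}\le\OPT_f(\A)+30\kappa\Gamma(\A),$$
where we used $1\le\sqrt{2\pi}\,\Gamma(\A)$.
\end{proof}

\subsection{Gaussian Width of Smooth Inputs}

For $x\ge1$ define
$$\psi_2(x)\coloneqq\sqrt x\,(1+\log x)^{3/4},\qquad\psi_d(x)\coloneqq x^{1-1/d}\quad(d\ge3).$$
In both cases $\psi_d(x)/\sqrt x$ is nondecreasing. In the plane we use the up-right matching theorem.

\begin{proposition}[\citealp{shor1986,rhee1988,leighton1989}]\label{prop:upright}
Give independent fair signs to $n$ independent uniform points of the unit square. Match as many positive points as possible to negative points that are coordinatewise larger. The expected number of unmatched points is $\Theta(\psi_2(n))$.
\end{proposition}

We also need two standard facts. First, partition $(0,1]^d$ into \emph{level-$\ell$ cubes}, the products of intervals $(k2^{-\ell},(k+1)2^{-\ell}]$. An up-set \emph{cuts} a set if it contains some but not all of its points. Then
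\begin{equation}\label{eq:cut}
\text{an up-set cuts at most } d\,2^{\ell(d-1)}\text{ level-$\ell$ cubes.}
\end{equation}
Indeed, the cubes form at most that many chains in the direction $\one=(1,\dots,1)$. Each point of a cube lies below each point of the next cube in its chain, so at most one cube per chain is cut.

Second, consider independent random points $X_i$ and a finite family $\mathcal H$ of sets, each containing at most $a$ of the points in expectation. The usual exponential moment bounds \citep[Chapter 2]{boucheron2013} give
\begin{equation}\label{eq:max}
\E\max_{H\in\mathcal H}\sum_{i:\,X_i\in H}\varepsilon_i\le\sqrt{2a\log|\mathcal H|}+\log|\mathcal H|,\qquad
\E\max_{H\in\mathcal H}\#\{i:X_i\in H\}\le2a+\log|\mathcal H|.
\end{equation}

\begin{proposition}\label{prop:width}
For $d\ge2$ and $M$-smooth input, $\gamma_n\le C_d\,\psi_d(Mn)$ for all $n\le T$. Consequently $W_T\le C_d\,\psi_d(MT)$.
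\end{proposition}

\begin{proof}
\emph{Uniform points.} Let $\rho_n$ be the expectation of $\Rad$ on $n$ independent uniform points. We claim that $\rho_n\le C_d\psi_d(n)$. For fixed signs, the maximum in $\Rad$ is the deficiency of the positive points with respect to the negative ones. So the case $d=2$ follows from Proposition \ref{prop:upright}.

For $d\ge3$ the claim is classical, and we recall the chaining proof. Let $L=\lfloor(\log_2n)/d\rfloor$, and let $U_\ell$ be the union of the level-$\ell$ cubes contained in $U$. With $m=2^\ell$, these cubes form an up-set of the grid $[m]^d$. Such an up-set is described by $m^{d-2}$ planar staircases, so there are at most $4^{m^{d-1}}$ of them.

Decompose $U$ into $U_0$, the sets $U_\ell\setminus U_{\ell-1}$ for $1\le\ell\le L$, and $U\setminus U_L$. The set $U_\ell\setminus U_{\ell-1}$ is determined by $U_\ell$ and has volume at most $d2^{1-\ell}$ by \eqref{eq:cut}. The set $U\setminus U_L$ lies in the union of the cut level-$L$ cubes. This union has volume at most $d2^{-L}$ and is a difference of two grid up-sets. By \eqref{eq:max},
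$$\rho_n\le\sqrt n+C_d\sum_{\ell=1}^L\Big(\sqrt n\,2^{\ell(d-2)/2}+2^{\ell(d-1)}\Big)+C_d\Big(n2^{-L}+2^{L(d-1)}\Big)\le C_d\,n^{1-1/d}.$$

\emph{Bounded densities.} We embed the items in a uniform sample, as in \citet{haghtalab2021}. Given the arrival order, $X_1,\dots,X_n$ are independent with densities at most $M$. Generate them in turn by rejection sampling from one stream of uniform proposals. Each proposal is accepted with probability $1/M$ given the past. After $N=\lceil Mn\rceil$ proposals, the number of items still missing has the law of $(n-\mathrm{Bin}(N,1/M))^+$, whose mean is at most $\sqrt{N/M}\le\sqrt{2n}$. The other items form a sublist of the $N$ proposals. Adding one item raises $\Rad$ by at most $1$, so
$$\E[\Rad(\X_n)]\le\rho_N+\sqrt{2n}\le C_d\,\psi_d(Mn).$$

\emph{Gaussian coefficients.} Write $g_i=\varepsilon_i\int_0^\infty1\{|g_i|>u\}\,du$, and let $k_u$ count the indices $i\le n$ with $|g_i|>u$. Move the maximum inside the integral. Exchangeability and the inequality $\psi_d(Mk)\le\psi_d(Mn)\sqrt{k/n}$ for $1\le k\le n$ then give
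$$\gamma_n\le C_d\,\psi_d(Mn)\int_0^\infty\E\sqrt{k_u/n}\;du\le C_d\,\psi_d(Mn)\int_0^\infty\sqrt{\prob(|g_1|>u)}\;du.$$
The last integral is a finite constant.
\end{proof}

\subsection{Regret Upper Bounds}

\begin{theorem}[Upper bound for exchangeable input]\label{thm:general}
For every packing rule and every exchangeable input, Algorithm \ref{alg:known} satisfies
$$\E[N^\pi(\X_T)]\le\E[\OPT_f(\X_T)]+170\,\kappa\,W_T.$$
\end{theorem}

\begin{proof}
Let $\alpha=\E[\OPT_f(P_{[T]})]\le1$. Phase $k$ starts after $n=T_{k-1}=\lceil T_k/2\rceil$ items and contains $n'\in\{n-1,n\}$ items. By Proposition \ref{prop:round}, inequality \eqref{eq:lip} and Lemma \ref{lem:sym}, its template has at most
$$n\alpha+3\gamma_n+30\kappa\gamma_n\le n'\alpha+36\kappa\gamma_n$$
bins in expectation. Since $\gamma_s\le W_T\sqrt{s/T}$, Proposition \ref{prop:phase} bounds the expected number of overflows by $12W_T\sqrt{n/T}$. So the phase uses at most $n'\alpha+48\kappa W_T\sqrt{n/T}$ bins in expectation.

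We have $n\le T2^{k-K}$, because $\lceil x\rceil\le2x$ for $x\ge1/2$. Thus the factors $\sqrt{n/T}$ sum to at most $2+\sqrt2$ over the phases. The first item adds $1\le3W_T$ bins.
\end{proof}

For totally ordered items, the maximum in $\Gamma$ is a maximum of partial sums, and Doob's inequality gives $W_T\le2\sqrt T$. Theorem \ref{thm:general} thus contains the $O(\sqrt T)$ bounds of \citet{liu2021} for both of their input models, with a larger constant. In higher dimensions, Proposition \ref{prop:width} gives the following.

\begin{theorem}[Upper bound for known $T$]\label{thm:smooth}
Let $d\ge2$. For every packing rule on $(0,1]^d$ and every $M$-smooth input, Algorithm \ref{alg:known} satisfies
$$\E[\Reg(\X_T)]\le C_d\,\kappa\,\psi_d(MT).$$
\end{theorem}

For i.i.d.\ items with distribution $F$, let $\mathrm{AS}(F)=\lim_T\E[\OPT(\X_T)]/T$. By subadditivity, the limit exists and equals the infimum. Our bounds give the rate of convergence to this benchmark.

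\begin{corollary}[Asymptotic benchmark]\label{cor:as}
If $F$ has density at most $M$, then Algorithm \ref{alg:known} satisfies
$$T\cdot\mathrm{AS}(F)\le\E[\OPT(\X_T)]\le\E[N^\pi(\X_T)]\le T\cdot\mathrm{AS}(F)+C_d\,\kappa\,\psi_d(MT).$$
For vector packing with $d=2$, some bounded density has $\E[\OPT(\X_T)]-T\cdot\mathrm{AS}(F)=\Theta(\psi_2(T))$.
\end{corollary}

\begin{proof}
For $T'\ge T$, inequality \eqref{eq:lip} and Lemma \ref{lem:sym} give $\E[\OPT_f(\X_T)]\le\frac T{T'}\E[\OPT(\X_{T'})]+3\gamma_T$. Let $T'\to\infty$ and apply Theorem \ref{thm:general} and Proposition \ref{prop:width}.

For the second claim, let $F$ be uniform on $Q\cup(\one-Q)$ with $Q=[0.35,0.45]\times[0.55,0.65]$. A bin with more than one item consists of $x$ and $\one-y$, where $x,y\in Q$ and $x\le y$. So $\OPT(\X_T)-T/2$ is half the number of unmatched points in Proposition \ref{prop:upright}.
\end{proof}

\subsection{A Matching Lower Bound}

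A gap to the asymptotic benchmark does not imply regret, since the offline optimum pays it too. We need mistakes that only an online algorithm makes. We place many small gadgets along an antichain, and each gadget that receives only a few items forces a guess. Gadgets of all scales are present, so that one distribution works for every horizon.

\begin{theorem}[Lower bound for known $T$]\label{thm:lowknown}
For every $d\ge2$ there is a distribution $F$ with density at most $3^d$ with the following property. For all large $T$, every online vector packing algorithm, even one that knows $F$ and $T$, has
$$\E[\Reg(\X_T)]\ge c_d\,T^{1-1/d}$$
on i.i.d.\ items from $F$.
\end{theorem}

\begin{proof}
\emph{Demands and supplies.} Let $a^*=(0.42,0.58,0.5,\dots,0.5)$ and $H=a^*+[-0.05,0.05]^d$. A \emph{demand} at $x\in H$ is the item $x$. A \emph{supply} at $y\in H$ is the item $\one-y$. A \emph{filler} is an item in $(2/3,1]^d$. Among such items, a bin with more than one item consists of exactly one demand $x$ and one supply $y$ with $x\le y$. The regret is therefore the maximum possible number of such pairs minus the number formed by the algorithm.

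A \emph{gadget} with base $a$ and scale $h$ consists of five open cubes $a+h(u+(0,1)^d)$. Two are demand cubes,
$$A_1:\ u=(2,0,0,\dots,0),\qquad A_2:\ u=(0,2,0,\dots,0),$$
and three are supply cubes,
$$B_0:\ u=(3,3,1,\dots,1),\qquad B_1:\ u=(3,1,1,\dots,1),\qquad B_2:\ u=(1,3,1,\dots,1).$$
A demand in $A_i$ fits with every supply in $B_0\cup B_i$ and with none in $B_{3-i}$. All five cubes lie in $a+(0,4h)^d$.

\emph{The distribution.} Let $R$ be a large integer, to be chosen depending only on $d$, and let $\Pi=\{u\in\mathbb R^d:\sum_iu_i=0\}$. Choose distinct points $b_0,\dots,b_{R-1}$ of $a^*+\Pi$ in the interior of $H$. Choose $\eta>0$ so small that the boxes $H_r=b_r+[-\eta,\eta]^d$ lie in $H$ and points of different boxes are incomparable.

For $j\ge1$, put $h=2^{-j}$ and $r=j\bmod R$. \emph{Layer} $j$ consists of all gadgets of scale $h$ with base
$$a=b_r-8h\one+4hk,\qquad k\in\mathbb Z^d\cap\Pi,$$
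such that $a+(0,4h)^d\subseteq H_r$. The layers have three properties.
\begin{itemize}
\item[(i)] Layer $j$ has at most $(\eta2^j)^{d-1}$ gadgets, since each coordinate of $k$ has at most $\eta/(2h)$ possible values. If $h\le\eta/16$, it has at least $(\eta2^j/(8d))^{d-1}$ gadgets, since every $k$ with $|k_1|,\dots,|k_{d-1}|\le\eta/(8dh)$ qualifies.
\item[(ii)] Points in different gadgets of one layer are incomparable, since a nonzero vector of $\mathbb Z^d\cap\Pi$ has both a positive and a negative coordinate.
\item[(iii)] Points $x$ of layer $j$ satisfy $\sum_i(x_i-a_i^*)\in(-8dh,-4dh)$. These intervals are disjoint and increase with $j$. So the layers are disjoint, and a demand of layer $j$ fits with no supply of a layer $j'<j$.
\end{itemize}
Let $F$ have density $1$ on the items represented by all the gadget cubes, and spread its remaining mass uniformly over the fillers. Its density is at most $3^d$.

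\emph{Isolating one layer.} Given a large $T$, choose $j$ with $\lambda\coloneqq T2^{-jd}\in[1,2^d)$, and let $G=(\eta2^j)^{d-1}$. Each box contributes a nonnegative amount to the regret, so we consider only the box $H_r$ with $r=j\bmod R$. Call its layers $j-R,j-2R,\dots$ \emph{coarse} and its layers $j+R,j+2R,\dots$ \emph{fine}.

Let $n_{\rm fine}$ be the number of items in fine layers. Let $n_{\rm miss}$ be the number of coarse demands left unpaired by maximum matchings inside the coarse gadgets. For a gadget $g$ of layer $j$, let $\mathrm{off}(g)$ be the size of a maximum matching inside $g$, and let $\mathrm{on}(g)\le\mathrm{off}(g)$ be the number of pairs that the algorithm forms inside $g$.

By (ii) and (iii), every pair in $H_r$ contains a coarse demand, contains a fine item, or lies inside a gadget of layer $j$. Offline we can pair all but $n_{\rm miss}$ coarse demands and also form $\sum_g\mathrm{off}(g)$ pairs in layer $j$. Hence
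\begin{equation}\label{eq:layers}
\Reg(\X_T)\ge\sum_g\big(\mathrm{off}(g)-\mathrm{on}(g)\big)-n_{\rm fine}-n_{\rm miss}.
\end{equation}
By (i),
$$\E[n_{\rm fine}]\le\sum_{i\ge1}G2^{iR(d-1)}\cdot5\lambda2^{-iRd}\le10\cdot2^{d-R}G.$$
Next consider a coarse gadget whose cubes each receive $\lambda'$ items in expectation. For each of the three nonempty sets of its demand cubes, let $\xi$ be the number of demands in them minus the number of compatible supplies in the gadget. Each $\xi$ has mean $-\lambda'$ and variance at most $5\lambda'$. As $\xi^+\le(\xi+\lambda')^2/(4\lambda')$, we get $\E[\xi^+]\le5/4$. By Hall's theorem, the gadget leaves at most $4$ demands unpaired in expectation. There are at most $2^{1-R}G$ coarse gadgets, so $\E[n_{\rm miss}]\le8\cdot2^{-R}G$.

\emph{The forced guess.} Fix a gadget $g$ of layer $j$. Let $\mathcal E$ be the event that it receives exactly four items, and that in order of arrival they lie in $A_1$, $A_2$, $B_0$ and $B_1\cup B_2$. For large $T$,
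$$\prob(\mathcal E)=2\binom T4\Big(\frac\lambda T\Big)^4\Big(1-\frac{5\lambda}T\Big)^{T-4}\ge\beta,$$
where $\beta>0$ depends only on $d$, and not on $R$ or $\eta$. On $\mathcal E$ we have $\mathrm{off}(g)=2$. To reach $\mathrm{on}(g)=2$, the algorithm must pair the third item on arrival with the demand in some $A_i$, and the fourth item must then fall in $B_{3-i}$. Given $\mathcal E$, the four arrival times and the whole history through the third arrival, the fourth item is equally likely to fall in $B_1$ or $B_2$. So $\E[\mathrm{off}(g)-\mathrm{on}(g)]\ge\beta/2$.

Inserting these estimates into \eqref{eq:layers} gives
$$\E[\Reg(\X_T)]\ge G\Big(\frac{\beta}{2(8d)^{d-1}}-12\cdot2^{d-R}\Big).$$
Choose $R$ so that the bracket is positive. Since $2^j>T^{1/d}/2$, we have $G\ge c_dT^{1-1/d}$.
\end{proof}

The same gadget explains why the density is assumed bounded. Take a single layer of $T$ gadgets and give each cube probability $1/(5T)$. The forced guess then shows that every algorithm has regret $\Omega(T)$ on this horizon-dependent distribution.

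\section{Unknown $T$ and Polynomial-Time Algorithms}\label{sec:unknown}

\subsection{An Algorithm for Unknown $T$}

If Algorithm \ref{alg:known} is stopped in the middle of a phase, a constant fraction of its bins may be incomplete. Without $T$, the slots must be used in nearly the right proportions at all times. We keep the labels of Lemma \ref{lem:label} and replace sampling without replacement by a sampler that corrects its own imbalances.

Consider a phase that starts after $n$ items. Let $m=2^L$ be the largest power of two with $m^{d+1}\le n$. The \emph{type} of an item is its level-$L$ cube $Q$, which we identify with the upper corner of $Q$. Let $p$ be the empirical distribution of the types of $X_1,\dots,X_n$, and let $\Lambda=m^d\max_Qp(Q)$.

Build a binary tree by halving $(0,1]^d$ along the coordinates in cyclic order. The nodes of depth $d\ell$ are the level-$\ell$ cubes, and the leaves are the types. Consider an internal node $v$ with $p(v)>0$ and children $v_0,v_1$. Let $Y(v)$ be the number of types drawn so far in the phase that lie in $v$. With $\ell=\lfloor\mathrm{depth}(v)/d\rfloor$, set
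$$q_v=\frac{p(v_0)}{p(v)},\qquad e_v=Y(v_0)-q_vY(v),\qquad\theta_v=3^{\ell-L}.$$
Before the $s$-th draw, let $\nu_s$ be the law of the leaf reached by the walk that starts at the root and moves from $v$ to $v_0$ with probability
\begin{equation}\label{eq:tilt}
q_v-\theta_v\,q_v(1-q_v)\,\sgn(e_v),
\end{equation}
and to $v_1$ otherwise. Both branching probabilities are within a factor $1\pm\theta_v$ of those under $p$. In particular, $\nu_s$ and $p$ have the same support.

\begin{algorithm}[ht!]
\caption{Packing with unknown $T$}\label{alg:unknown}
\begin{algorithmic}[1]
\State Give $X_1$ a bin of its own.
\For{$n=1,2,4,\dots$}
\State Compute $p$ and an optimal solution $z$ of $\OPT_f(p)$ with at most $m^d$ nonzero entries.
\State For each $c$ with $z_c>0$ and each integer $i\ge0$, plan a bin with slots $c$ and \emph{due date} $i/z_c$. A planned bin is opened only when it receives an item.
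\For{$s=1,\dots,n$, while items keep arriving}
\State Observe $X_{n+s}$ and draw its label $J_s$ as in Line \ref{line:label} of Algorithm \ref{alg:known}.
\State Draw a type $Z_s$ from an optimal coupling of $p$ and $\nu_s$, given the type of $X_{J_s}$.
\State Claim the unclaimed slot of type $Z_s$ with the earliest due date.
\State If $X_{n+s}\le Z_s$, put the item there. Otherwise it overflows into a bin of its own.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

A basic optimal solution has the required support, since the LP has at most $m^d$ covering constraints. Given $X_1,\dots,X_n$, Lemma \ref{lem:label} shows that the types of the labels are i.i.d.\ with law $p$. Hence $Z_s$ has law $\nu_s$ given $Z_1,\dots,Z_{s-1}$.

\begin{lemma}[Balanced sampling]\label{lem:tree}
Let $d\ge2$ and condition on $X_1,\dots,X_n$. If $Y_s$ denotes the counts after $s$ draws, then for every $s$,
$$\E\sum_Q|Y_s(Q)-s\,p(Q)|\le C_d\,m^d\qquad\text{and}\qquad D(p,\nu_s)\le C_d\,\Lambda/m.$$
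\end{lemma}

\begin{proof}
A sequence with the law of $(Z_s)$ can be generated by giving each node its own independent coins. The number of visits to $v$ then depends only on the coins of its proper ancestors. So it suffices to bound $\E|e_v|$ after any fixed number of visits to $v$.

Drop the subscript $v$, and let $\sigma^2=q(1-q)$. A visit changes $e$ by $\Delta\in\{1-q,-q\}$, where
$$\E[\Delta\mid e]=-\theta\sigma^2\sgn(e),\qquad\E[\Delta^2\mid e]\le2\sigma^2.$$
Let $\lambda=\theta/4$ and $\Phi=\cosh(\lambda e)$. By Taylor's theorem, the new value $\Phi'$ is at most $\Phi+\lambda\Delta\sinh(\lambda e)+\lambda^2\Delta^2\Phi$. Since $|\sinh(\lambda e)|\ge\Phi-1$,
$$\E[\Phi'\mid e]\le\Phi+\lambda\theta\sigma^2(1-\Phi/2).$$
Initially $\Phi=1$, so by induction $\E[\Phi]\le2$ after any number of visits. Jensen's inequality gives $\E|e_v|\le6/\theta_v$.

Let $\zeta(v)=Y_s(v)-s\,p(v)$, which vanishes at the root. We have $\zeta(v_0)=q_v\zeta(v)+e_v$ and $\zeta(v_1)=(1-q_v)\zeta(v)-e_v$. So $|\zeta(v_0)|+|\zeta(v_1)|\le|\zeta(v)|+2|e_v|$, and summing down the tree gives
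$$\E\sum_Q|\zeta(Q)|\le2\sum_v\E|e_v|\le12\sum_{\ell<L}2^{d(\ell+1)}3^{L-\ell}\le C_d\,m^d.$$
The last step uses $3<2^d$.

For the second bound, let $\nu^{(i)}$ be the law of the walk that uses \eqref{eq:tilt} at depths less than $i$ and the probabilities $q_v$ afterwards. Then $\nu^{(0)}=p$, $\nu^{(dL)}=\nu_s$, and $\nu^{(i)}\le\prod_{k\ge1}(1+3^{-k})^d\,p\le C_d\,p$. Passing from $\nu^{(i)}$ to $\nu^{(i+1)}$ moves mass at most $C_d\theta_vp(v)$ inside each node $v$ of depth $i$. This affects the measure of an up-set $U$ only if $U$ cuts $v$. Such a node lies in a cut cube of level $\ell=\lfloor i/d\rfloor$. By \eqref{eq:cut}, these cubes have total $p$-mass at most $d\Lambda2^{-\ell}$. Hence
$$|p(U)-\nu_s(U)|\le C_d\,\Lambda\sum_{\ell<L}3^{\ell-L}2^{-\ell}\le C_d\,\Lambda\,2^{-L}.$$
\end{proof}

\begin{theorem}[Upper bound for unknown $T$]\label{thm:unknown}
Let $d\ge2$. For every packing rule on $(0,1]^d$, every $T$ and every $M$-smooth input, Algorithm \ref{alg:unknown} satisfies
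$$\E[\Reg(\X_T)]\le C_d\,M\,T^{1-1/(d+1)}.$$
\end{theorem}

\begin{proof}
Consider a phase that starts after $n<T$ items and contains $n'=\min(n,T-n)$ items. Given the arrival order, the first $n$ items are independent, and each type receives at most $Mn/m^d$ of them in expectation. By \eqref{eq:max},
$$\E[\Lambda]\le2M+\frac{d\,m^d\log m}{n}\le2M+d.$$

Configuration $c$ has $\lfloor n'z_c\rfloor+1$ planned bins with due date at most $n'$. In total there are at most $n'\OPT_f(p)+m^d$ such bins, and they contain at least $n'p(Q)$ slots of each type $Q$. Slots are claimed in order of due date, so at most $\sum_Q(Y_{n'}(Q)-n'p(Q))^+$ other planned bins are opened. By Lemma \ref{lem:tree}, this is at most $C_dm^d$ in expectation.

The measures $p$ and $P_{[n]}$ give the same mass to each level-$L$ cube, so $D(p,P_{[n]})\le d\Lambda/m$ by \eqref{eq:cut}. With $\alpha=\E[\OPT_f(P_{[T]})]$, inequality \eqref{eq:lip} and Lemma \ref{lem:sym} give
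$$\E[\OPT_f(p)]\le\alpha+3\gamma_n/n+C_dM/m.$$
By Lemmas \ref{lem:label} and \ref{lem:tree}, the $s$-th item overflows with probability at most $3\gamma_s/s+C_dM/m$. Altogether, the expected number of bins opened in the phase is at most
$$n'\alpha+C_d\,m^d+C_d\,\frac{Mn}m+3\gamma_n+3\sum_{s\le n}\frac{\gamma_s}s\le n'\alpha+C_d\,M\,n^{d/(d+1)}.$$
Here we used $n^{1/(d+1)}/2<m\le n^{1/(d+1)}$, and $\gamma_s\le C_dMs^{d/(d+1)}$ from Proposition \ref{prop:width}. Sum over the powers of two $n<T$, add the first bin, and use $T\alpha\le\E[\OPT(\X_T)]$.
\end{proof}

\subsection{A Matching Lower Bound}

An algorithm that may be stopped at any time cannot keep many items waiting for a partner. With few waiting items, a new item rarely finds a close fit. The function $y$ in the next proof is a standard dual feasible function \citep{fekete2001}.

\begin{theorem}[Lower bound for unknown $T$]\label{thm:lowunknown}
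Let $d\ge2$ and let the items be i.i.d.\ uniform on $(0,1]^d$. For all large $T$, every online vector packing algorithm that is not given the horizon satisfies
$$\frac1T\sum_{t=1}^T\E[\Reg(\X_t)]\ge c_d\,T^{1-1/(d+1)}.$$
In particular, $\E[\Reg(\X_t)]\ge c_d\,t^{1-1/(d+1)}$ for infinitely many $t$.
\end{theorem}

\begin{proof}
Let $w(x)$ be the average coordinate of $x$. Call $x$ \emph{medium} if $w(x)\in[0.4,0.6]$, and let $\beta>0$ be the probability of this event. Set $y(x)=w(x)$ for medium items, $y(x)=0$ if $w(x)<0.4$, and $y(x)=1$ if $w(x)>0.6$. Since $y(x)+y(\one-x)=1$, we have $\E[y(X_t)]=1/2$.

The \emph{slack} of a nonempty bin is $1$ minus the sum of $y$ over its items. A bin holds at most two medium items, and an item of weight above $0.6$ shares a bin only with items of weight below $0.4$. So every slack is nonnegative, and a bin with exactly one medium item has slack at least $0.4$. A bin with two medium items $x,x'$ has slack $1-w(x)-w(x')$, whatever is added later.

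The expected total slack at time $t$ is $a_t\coloneqq\E[N^\pi(\X_t)]-t/2$. Let $\bar a$ be the average of $a_1,\dots,a_T$. If $S_t$ counts the bins with exactly one medium item, then $\E[S_t]\le2.5\,a_t$. The expected number of bins with two medium items is therefore at least $\beta t/2-1.25\,a_t$.

Let $\delta=T^{-1/(d+1)}$. If a medium item joins a medium item $x$ and leaves slack at most $\delta$, it lies in $\one-x-[0,d\delta]^d$. Given the past, this happens at time $s$ with probability at most $(d\delta)^dS_{s-1}$. So it happens at most $2.5(d\delta)^dT\bar a$ times in expectation up to time $T$. Every other bin with two medium items has slack above $\delta$. Hence, for $t\le T$,
$$a_t\ge\delta\big(\beta t/2-1.25\,a_t-2.5(d\delta)^dT\bar a\big).$$
Average over $t$ and use $\delta\le1$ and $\delta^{d+1}T=1$. This gives
$$(2.25+2.5\,d^d)\,\bar a\ge\beta\,T^{d/(d+1)}/4.$$

It remains to bound the optimum. Let $n=\lfloor t/2\rfloor$. The points $X_1,\dots,X_n,\one-X_{n+1},\dots,\one-X_{2n}$ are i.i.d.\ uniform. By Lemma \ref{lem:sym}, in expectation all but $3\gamma_n$ of the first $n$ points can be matched to larger points among the last $n$. Each match is a pair of items that fits into one bin. So $\E[\OPT(\X_t)]\le t/2+C_d\psi_d(T)$ for $t\le T$. Since $\psi_d(T)=o(T^{d/(d+1)})$, the theorem follows.
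\end{proof}

Together with Theorem \ref{thm:smooth}, this shows that the polynomial separation between known and unknown $T$ already occurs for the uniform distribution.

\subsection{Linear Programs as Offline Oracles}

Algorithm \ref{alg:known} calls for optimal packings, but its analysis uses only the guarantee of Proposition \ref{prop:round}, whose proof is constructive.

\begin{theorem}[Polynomial time]\label{thm:poly}
For vector packing in fixed dimension $d\ge2$, the bounds of Theorems \ref{thm:smooth} and \ref{thm:unknown} are attained by randomized algorithms that use a number of arithmetic operations polynomial in $T$.
\end{theorem}

\begin{proof}
All couplings and matchings are maximum flow problems. Suppose that all coordinates of the items are multiples of $1/m$. Then configurations correspond to paths from the origin in an acyclic graph on the $(m+1)^d$ possible load vectors, where each arc adds one item. As in the one-dimensional formulation of \citet{csirik2006}, the configuration LP becomes a flow LP of polynomial size. Path decomposition gives an optimal solution with polynomial support, which can be reduced to a basic solution. This handles Algorithm \ref{alg:unknown}, whose planned bins are generated on demand.

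In Algorithm \ref{alg:known}, round the coordinates of $X_1,\dots,X_n$ up to multiples of $n^{-3}$, obtaining a list $\widehat\X_n$. Solve its LP and run the procedure of Proposition \ref{prop:round}, with the least admissible $b$ and with Next Fit for the leftover items. This takes polynomial time and yields a packing of $\X_n$.

With probability at least $1-dM/n$, no two items share a rounded value in any coordinate. On this event, rounding preserves all order relations and creates no new ones, so $\Gamma(\widehat\X_n)=\Gamma(\X_n)$. Moreover, $X_i\le X_j$ with $i\ne j$ implies $\widehat X_i\le X_j$. So, for any up-set $U$, the items with $\widehat X_i\in U$ and $X_i\notin U$ form an antichain. It follows that $D(\widehat\X_n,\X_n)\le3\Gamma(\X_n)$. By \eqref{eq:lip}, the template has at most $\OPT_f(\X_n)+33\kappa\Gamma(\X_n)$ bins in expectation.

Off this event the template has at most $n$ nonempty bins. This adds at most $\min(n,dM)\le C_d\psi_d(Mn)$ to its expected size. The proof of Theorem \ref{thm:general} now gives the bound of Theorem \ref{thm:smooth}.
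\end{proof}

\section{Discussions}\label{sec:discussion}

The two exponents have a common explanation. With $k$ slots available in dimension $d$, a new item finds one that fits to within about $k^{-1/d}$. An algorithm that knows $T$ can keep a constant fraction of the input waiting and use up the slots just before the end, so it loses about $T\cdot T^{-1/d}$. An algorithm that does not know $T$ also pays for the $k$ slots left when the input stops. It loses about $k+Tk^{-1/d}$, and the best choice of $k$ is of order $T^{d/(d+1)}$.

Three questions are not settled by our results. First, for $d=2$ and known $T$, our bounds on the regret differ by a factor $\log^{3/4}T$. By Corollary \ref{cor:as}, that factor is necessary against the benchmark $T\cdot\mathrm{AS}(F)$, so removing it would require a direct comparison with the hindsight optimum. Second, our upper bounds hold for boxes, but our lower bounds are proved only for vectors. Third, we treated $d$ as fixed and did not optimize how the constants or the running times depend on it.

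\end{document}
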